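# Smoothing with Quasi-Monte Carlo Samples in Non-smooth Stochastic Programming: Exact Conditions on the Smoothing Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Luo and Zhang (*Journal of Global Optimization, Vol. 66, 487–510, 2016*) analyse a smoothed sample average approximation for independent samples, and run it with Halton points and smoothing parameter $\epsilon_N=1/N$. We determine which combinations of sample and smoothing parameter are valid. The random vector is uniform on $[0,1]^w$, the smoothing is by convolution, the abstract constraint set is compact and convex, and Jourani's constraint qualification is assumed. For an arbitrary sampling scheme, we give necessary and sufficient conditions for the approximate KKT points of every such problem to approach the weak KKT set, or the KKT set, in probability. For Halton points and Lipschitz integrands, the two conditions are $\liminf N\epsilon_N^w>0$ and $N\epsilon_N^w\to\infty$. With $\epsilon_N=1/N$, weak KKT limits are therefore guaranteed only for $w=1$, and bounded mixed derivatives in the random vector do not restore the guarantee. We also find the exact conditions for three standard randomizations. For KKT limits, the threshold is polynomial in $N$ under linear scrambling and stretched exponential under nested scrambling, although the two have the same variance.

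**Key Words.** Non-smoothness, smoothing, sample average approximation, Halton sequence, scrambled net, weak KKT point.

**2020 Mathematics Subject Classification.** 90C15, 49J52, 65C05, 11K38.

## 1 Introduction

Extending the work of Xu and Zhang [21], Lin, Luo and Zhang [7] study the program

$$
\min\ F(x):=\mathbb E[f(x,\xi)]\quad\text{s.t.}\quad x\in\mathcal X\subset R^n,\quad g(x)\le0,\quad h(x)=0, \tag{1.1}
$$

in which $f,g,h$ are only locally Lipschitz. They replace it by the smoothed sample average approximation (SAA)

$$
\min\ \frac1N\sum_{i=1}^N\hat f(x,\xi^i,\epsilon_N)\quad\text{s.t.}\quad x\in\mathcal X,\quad \hat g(x,\epsilon_N)\le0,\quad \hat h(x,\epsilon_N)=0. \tag{1.2}
$$

Theorem 4.2 of [7] states that, under a constraint qualification and gradient consistency, the KKT points of (1.2) accumulate at *weak* KKT points of (1.1). These are defined with $\mathbb E[\partial_xf]$ in place of $\partial F$. The samples are independent, and $\epsilon_N$ may tend to zero at any rate.

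The computations in [7] use Halton points instead, with $\epsilon_N=1/N$. The integrands of that test problem are smooth, so the change does no harm there. For non-smooth integrands it raises a question. *Does the convergence theorem hold for Halton points, and does the choice of $\epsilon_N$ then matter?*

We answer this question for convolution smoothing, with $\xi$ uniform on $[0,1]^w$, $\mathcal X$ compact and convex, and the constraint qualification of [7]. The integrand is Lipschitz in $x$ and has $r\ge1$ bounded derivatives in $\xi$; the case $r=1$ is the jointly Lipschitz setting of [7]. Theorems 3.1 and 3.2 characterize all sampling schemes, deterministic or random, for which convergence in probability holds on this whole class. Table 1 lists the consequences. Each entry is necessary and sufficient.

**Table 1: Conditions on $\epsilon_N\to0$**

| Sample | Limits are weak KKT points | Limits are KKT points |
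|---|---|---|
| Halton points, $(t,m,w)$-nets | $\liminf N\epsilon_N^{w/r}>0$ | $N\epsilon_N^{w/r}\to\infty$ |
| Random-start Halton points | always | $N\epsilon_N^{w/r}\to\infty$ |
| Linearly scrambled digital nets, $n>w/r$ | always | $N\epsilon_N^{w/r}\to\infty$ |
| Linearly scrambled digital nets, $n\le w/r$ | always | $\liminf N\epsilon_N^{n}>0$ |
| Nested scrambling of Halton points or nets | always | $\log(1/\epsilon_N)=o(N^{1/w})$ |

The parameters of the experiment in [7], $w=1$ and $\epsilon_N=1/N$, satisfy the first condition of the top row for $r=1$ and just miss the second. For $w\ge2$, local minimizers of (1.2) can converge to a point that is not even a weak KKT point.

Quasi-Monte Carlo (QMC) approximations of optimal values and solutions are studied in [5, 15], and problems with equilibrium constraints and smooth data in [8]. Le [6] proves stability of integrals of outer semicontinuous set-valued maps under perturbations of the measure. In our setting $\partial_xf$ need not be outer semicontinuous in $\xi$. For independent samples without smoothing, Tian and Royset show that uniform laws for subdifferentials can fail [18], and they recover consistency under structural assumptions [19].

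Some sufficient conditions follow from known tools. The entries "always" are to be expected from the argument of Shapiro and Xu [17] and laws of large numbers such as [13]. When $r\ge w$, the Koksma–Hlawka inequality gives KKT limits for Halton points if $N\epsilon_N/(\log N)^w\to\infty$, a stronger requirement than that of Table 1. To our knowledge, the two characterizations and the exact thresholds are new.

Our lower bounds borrow three ideas. Functions adapted to the nodes of a quadrature rule go back to Bakhvalov [1]. Placing different functions of $\xi$ in disjoint small regions of the $x$-space is a device used in [18]. Summing over boxes of equal volume and different shapes is due to Roth [16].

## 2 Preliminaries

Let $P$ be Lebesgue measure on $\Xi=[0,1]^w$, and write $P\varphi=\int\varphi\,dP$. The symbol $\partial$ denotes Clarke's generalized gradient or Jacobian [3], and $\mathcal N_{\mathcal X}$ is the normal cone. We put $\mathbb D(A,B)=\sup_{x\in A}\operatorname{dist}(x,B)$, with $\mathbb D(\emptyset,B)=0$. The integers $n,w,r\ge1$ are fixed. The letter $C$ denotes constants independent of $N$, and $o_p(1)$ denotes a term that tends to zero in probability.

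**Definition 2.1** For a feasible point $x$ of (1.1) and $v\in R^n$, consider the system

$$
0\in v+\partial g(x)^T\lambda+\partial h(x)^T\mu+\mathcal N_{\mathcal X}(x),\qquad \lambda\ge0,\quad\lambda^Tg(x)=0. \tag{2.1}
$$

The point $x$ is a *KKT point* if (2.1) is solvable for some $v\in\partial F(x)$, and a *weak KKT point* if it is solvable for some $v\in\mathbb E[\partial_xf(x,\xi)]$. The *Jourani constraint qualification* (JCQ) holds at $x$ if (2.1) with $v=0$ forces $(\lambda,\mu)=0$.

**Definition 2.2** Problem (1.1) is *admissible* if:

(i) $\mathcal X$ is compact and convex, $g$ and $h$ are locally Lipschitz, the feasible set is nonempty, and the JCQ holds at every feasible point;

(ii) for every bounded $B\subset R^n$ there is $L$ such that each $f(\cdot,\xi)$ is $L$-Lipschitz on $B$, and each $f(x,\cdot)$ with $x\in B$ is continuous with $\|f(x,\cdot)\|_{W^{r,\infty}(\Xi)}\le L$.

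Fix a $C^\infty$ probability density $\rho$ supported in the unit ball of $R^n$, and set

$$
\hat f(x,\xi,\epsilon)=\int f(x-\epsilon y,\xi)\rho(y)\,dy .
$$

Define $\hat g,\hat h,\hat F$ likewise. Convolution is gradient consistent (see [4]): if $u$ is locally Lipschitz, $x_k\to\bar x$ and $\epsilon_k\downarrow0$, then $\nabla_x\hat u(x_k,\epsilon_k)$ is bounded and its cluster points lie in $\partial u(\bar x)$.

A *sampling scheme* specifies random points $\xi^1,\dots,\xi^N\in\Xi$ for each $N$ in an infinite set of integers. The points may depend on $N$, and they may be deterministic. We write $P_N\varphi=N^{-1}\sum_i\varphi(\xi^i)$. The parameters $\epsilon_N\in(0,1]$ are deterministic and tend to zero.

Let $\mathcal S\subset\mathcal W$ be the sets of KKT points and weak KKT points of (1.1), and let $\mathcal S_N$ be the set of KKT points of (1.2).

**Definition 2.3** A sampling scheme with parameters $\epsilon_N$ is *consistent* if $\mathbb D(\mathcal S_N,\mathcal S)\to0$ in probability for every admissible problem. It is *weakly consistent* if the same holds with $\mathcal W$ in place of $\mathcal S$.

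These deviations are measurable, because their strict superlevel sets in $\Xi^N$ are projections of $\sigma$-compact sets.

Our conditions use the scale $\delta_N:=\epsilon_N^{1/r}$ and the classes

$$
\mathcal B(\delta):=\{\varphi:\Xi\to R\ :\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1/\delta\}.
$$

**Lemma 2.1** *Let (1.1) be admissible and $B\subset R^n$ bounded. There is $C$ such that, for $x,x'\in B$, $0<\epsilon\le1$ and $\|d\|=1$,*

$$
d^T\nabla_x\hat f(x,\cdot,\epsilon)\in C\,\mathcal B(\epsilon^{1/r}),\qquad
\|\nabla_x\hat f(x,\xi,\epsilon)-\nabla_x\hat f(x',\xi,\epsilon)\|\le C\|x-x'\|/\epsilon .
$$

**Proof.** The function $\varphi=d^T\nabla_x\hat f(x,\cdot,\epsilon)$ is bounded by a Lipschitz constant of $f$ in $x$. The formula

$$
\nabla_x\hat f(x,\xi,\epsilon)=\epsilon^{-1}\int f(x-\epsilon y,\xi)\nabla\rho(y)\,dy
$$

gives the second assertion, and also $\|\varphi\|_{W^{r,\infty}}\le C/\epsilon$. The Landau–Kolmogorov inequality on the cube states that

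$$
\|\nabla\varphi\|_\infty\le C\big(\delta^{-1}\|\varphi\|_\infty+\delta^{r-1}\|\varphi\|_{W^{r,\infty}}\big),\qquad 0<\delta\le1 .
$$

Take $\delta=\epsilon^{1/r}$. ∎

The constraints enter only through the next lemma, which is the multiplier argument of [7, Theorem 3.2].

**Lemma 2.2** *Let (1.1) be admissible. Suppose that, along a subsequence, $x_N\in\mathcal S_N$, $x_N\to\bar x$ and $P_N\nabla_x\hat f(x_N,\cdot,\epsilon_N)\to v$. Then $\bar x$ is feasible and (2.1) is solvable for $(\bar x,v)$.*

**Proof.** Feasibility follows from the uniform convergence of $\hat g$ and $\hat h$ on $\mathcal X$. Suppose that the multipliers of $x_N$ are unbounded. Divide the KKT system by their norm and pass to a subsequence. Gradient consistency and the closedness of the graph of $\mathcal N_{\mathcal X}$ give a nonzero solution of (2.1) with $v=0$, contrary to the JCQ. Hence the multipliers are bounded, and the same passage to the limit without division gives (2.1). ∎

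The convolution in $\hat g$ and $\hat h$ could therefore be replaced by any gradient-consistent smoothing that converges uniformly on $\mathcal X$, such as the smoothed Fischer–Burmeister function.

## 3 Convergence Analysis for General Sampling Schemes

We consider three conditions, in which all test functions are deterministic.

**(C1)** $P_N\psi\to P\psi$ in probability for every continuous $\psi$.

**(C2)** If $0\le\varphi_N\in\mathcal B(\delta_N)$ and $P\varphi_N\to0$, then $P_N\varphi_N\to0$ in probability.

**(C3)** If $\mathcal F_N\subset\mathcal B(\delta_N)$ and $|\mathcal F_N|=o(\epsilon_N^{-n})$, then $\max_{\varphi\in\mathcal F_N}|P_N\varphi-P\varphi|\to0$ in probability.

The conditions pass to subsequences, and they are unchanged if $\mathcal B(\delta_N)$ is multiplied by a constant. Condition (C3) is related to the oblivious samplers of [2].

### 3.1 Construction of spurious minimizers

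In this subsection $\mathcal X=[0,1]^n$, there are no functional constraints, and $\bar x=(\frac12,\dots,\frac12)$. Fix a smooth function $\beta:R^n\to[0,1]$ with $\beta(y)=1$ for $\|y\|\le1$ and $\beta(y)=0$ for $\|y\|\ge2$.

**Lemma 3.1** *Let $\gamma>0$. For infinitely many $N$, let $\mathcal G_N$ be a family of $o(\epsilon_N^{-n})$ continuous functions, bounded by one, such that*

$$
\operatorname{Prob}\Big\{\max_{\varphi\in\mathcal G_N}(P_N\varphi-P\varphi)>\gamma\Big\}\ge\gamma . \tag{3.1}
$$

*Then there are a subsequence $N_k$ and an integrand $f$, uniformly Lipschitz in $x$, with the following properties.*

(i) *$F(x)=x_1$, so that $\mathcal S=\{x\in\mathcal X:x_1=0\}$.*

(ii) *If $\alpha\ne0$ and $\epsilon_N\|\partial^\alpha\varphi\|_\infty$ is bounded over all $N$ and $\varphi\in\mathcal G_N$, then $\partial_\xi^\alpha f$ is bounded.*

(iii) *For $N=N_k$, with probability at least $\gamma$, problem (1.2) has a local minimizer in a ball $U_k\subset(\frac14,\frac34)^n$. The balls $U_k$ shrink to $\bar x$.*

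(iv) *If $\mathcal G_N=\{\varphi_N\}$ and $P|\varphi_N|\to0$, then $f(\cdot,\xi)$ is $C^1$ for almost every $\xi$, and $\mathcal W=\mathcal S$.*

**Proof.** Take disjoint open balls $U_k\subset(\frac14,\frac34)^n$ shrinking to $\bar x$. Since $|\mathcal G_N|=o(\epsilon_N^{-n})$, we can choose $N_k$ so large that $U_k$ contains disjoint closed balls of radius $4\epsilon_{N_k}$, one for each $\varphi\in\mathcal G_{N_k}$. Call their centres $x^{k,\varphi}$. In case (iv), require also that $P|\varphi_{N_k}|\le2^{-k}$. Define

$$
f(x,\xi)=x_1-\frac3\gamma\sum_k\sum_{\varphi\in\mathcal G_{N_k}}\epsilon_{N_k}\,
\beta\Big(\frac{x-x^{k,\varphi}}{\epsilon_{N_k}}\Big)\big(\varphi(\xi)-P\varphi\big). \tag{3.2}
$$

The terms have disjoint supports in $x$, uniformly bounded $x$-gradients, and mean zero in $\xi$. This proves the Lipschitz property, (i) and (ii).

Let $N=N_k$, and suppose that $c:=(3/\gamma)(P_N\varphi-P\varphi)>3$ for some $\varphi\in\mathcal G_N$. At $x=x^{k,\varphi}+\epsilon_Ny$ with $\|y\|\le3$, the convolution involves only one term of the sum. The objective of (1.2) there equals

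$$
\text{const}+\epsilon_N\big(y_1-c\,(\beta*\rho)(y)\big).
$$

The bracket equals $-c<-3$ at $y=0$ and is at least $-3$ on $\|y\|=3$. Its minimum over the ball is thus attained in the interior, which proves (iii).

In case (iv), $\varphi_{N_k}(\xi)-P\varphi_{N_k}\to0$ for almost every $\xi$. For such $\xi$ the series (3.2) converges in $C^1$, because the supports are disjoint. Dominated convergence gives $\mathbb E[\partial_xf(x,\xi)]=\{\nabla F(x)\}$ for all $x$. ∎

To apply the lemma we need smooth test functions. Given $\varphi\in\mathcal B(\delta_N)$, extend it to $R^w$ by composing it with the projection onto $\Xi$. Convolve the extension with a fixed smooth density scaled to radius $\gamma\delta_N/4$. The result $\tilde\varphi$ is bounded by one and satisfies

$$
|\tilde\varphi-\varphi|\le\gamma/4,\qquad P|\tilde\varphi|\le P|\varphi|+C\delta_N,\qquad
\epsilon_N\|\partial^\alpha\tilde\varphi\|_\infty\le C\quad(|\alpha|\le r). \tag{3.3}
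$$

By part (ii), an integrand built from such functions is admissible.

### 3.2 Convergence to weak KKT points

**Theorem 3.1** *A sampling scheme is weakly consistent if and only if (C1) and (C2) hold.*

**Proof.** (I) *Sufficiency.* Fix an admissible problem, an open ball $B\subset R^n$ and a unit vector $d$. For large $N$, put

$$
\begin{aligned}
\sigma(\xi)&=\sup\{[f(x+sd,\xi)-f(x,\xi)]/s\ :\ s>0,\ x\in B,\ x+sd\in B\},\\
u_N(\xi)&=\sup\{d^T\nabla_x\hat f(x,\xi,\epsilon_N)\ :\ \operatorname{dist}(x,R^n\setminus B)>\epsilon_N\}.
\end{aligned}
$$

The function $\sigma$ is bounded and lower semicontinuous, and $u_N\le\sigma$. By Lemma 2.1, $u_N\in C\mathcal B(\delta_N)$.

Choose uniformly bounded Lipschitz functions $\psi_m$ with $P|\psi_m-\sigma|\to0$. By (C1), we can let $m=m(N)$ tend to infinity so slowly that $(P_N-P)\psi_{m(N)}=o_p(1)$ and, for large $N$, $\operatorname{Lip}\psi_{m(N)}\le1/\delta_N$. Then

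$$
\varphi_N:=\max(u_N-\psi_{m(N)},0)\in C\mathcal B(\delta_N),\qquad P\varphi_N\le P|\sigma-\psi_{m(N)}|\to0 .
$$

Condition (C2) yields

$$
P_Nu_N\le P_N\psi_{m(N)}+P_N\varphi_N=P\sigma+o_p(1). \tag{3.4}
$$

Let $B$ run through a countable base of balls and $d$ through a countable dense set of directions. Every subsequence has a further subsequence along which, almost surely, $\limsup P_Nu_N\le P\sigma$ for all these pairs. Fix such an outcome. Let $x_N\in\mathcal S_N$, and let $(x^*,v)$ be a cluster point of the bounded sequence $(x_N,P_N\nabla_x\hat f(x_N,\cdot,\epsilon_N))$. Then $d^Tv\le P\sigma$ whenever $x^*\in B$.

As $B$ shrinks to $x^*$, $\sigma(\xi)$ tends to the Clarke derivative $f^0(x^*,\xi;d)$. Hence $d^Tv\le\mathbb E[f^0(x^*,\xi;d)]$, first for a dense set of directions and then for all. The right side is the support function of the compact convex set $\mathbb E[\partial_xf(x^*,\xi)]$, so $v$ belongs to that set. Lemma 2.2 gives $x^*\in\mathcal W$.

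By compactness, $\mathbb D(\mathcal S_N,\mathcal W)\to0$ almost surely along the further subsequence. This proves convergence in probability.

(II) *Necessity.* Suppose that (C1) fails. After uniform approximation and a possible change of sign, there are a polynomial $\psi$ and $\gamma>0$ with $\operatorname{Prob}\{P_N\psi<P\psi-\gamma\}\ge\gamma$ for infinitely many $N$. Take $\mathcal X=[0,1]^n$ and

$$
f(x,\xi)=x_1(\psi(\xi)-P\psi+\gamma).
$$

Then $\mathcal W$ is the face $x_1=0$. On the stated event, $\mathcal S_N$ is the face $x_1=1$.

Suppose that (C2) fails. There are $\gamma>0$ and $0\le\varphi_N\in\mathcal B(\delta_N)$ with $P\varphi_N\to0$ and $\operatorname{Prob}\{P_N\varphi_N>2\gamma\}\ge\gamma$ for infinitely many $N$. By (3.3), $P|\tilde\varphi_N|\to0$, and the families $\mathcal G_N=\{\tilde\varphi_N\}$ satisfy (3.1) for infinitely many $N$. Parts (iii) and (iv) of Lemma 3.1 show that the scheme is not weakly consistent. ∎

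### 3.3 Convergence to KKT points

A direct discretization of $\mathcal X$ needs of the order of $\epsilon_N^{-n}$ test functions, more than (C3) allows. We reduce this number by using the almost everywhere differentiability of $f(\cdot,\xi)$. This step makes the condition exact.

**Theorem 3.2** *The following statements are equivalent.*

(a) *The sampling scheme is consistent.*

(b) *Condition (C3) holds.*

(c) *For every admissible problem, $\sup_{x\in\mathcal X}\|(P_N-P)\nabla_x\hat f(x,\cdot,\epsilon_N)\|\to0$ in probability.*

**Proof.** (a)⇒(b). If (C3) fails, then for some $\gamma>0$ the maximum in (C3) exceeds $2\gamma$ with probability at least $\gamma$, for infinitely many $N$. By (3.3), the families $\mathcal G_N=\{\pm\tilde\varphi:\varphi\in\mathcal F_N\}$ satisfy (3.1). Lemma 3.1 contradicts (a).

(c)⇒(a). From any subsequence, extract one along which (c) holds almost surely. Let $(x^*,v)$ be a cluster point as in the proof of Theorem 3.1. Since $P\nabla_x\hat f=\nabla_x\hat F$, gradient consistency gives $v\in\partial F(x^*)$. Lemma 2.2 gives $x^*\in\mathcal S$, and we conclude as before.

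(b)⇒(c). Put $\Delta_N(x,\epsilon)=\|(P_N-P)\nabla_x\hat f(x,\cdot,\epsilon)\|$, and let $\mathcal X'$ be the closed unit neighbourhood of $\mathcal X$. Fix $\eta\in(0,1)$. The constants $C$ below do not depend on $\eta$.

First consider the coarser scale $\tau_N=\sqrt{\epsilon_N}$. The set $\mathcal X'$ has an $\eta\tau_N$-net with $o(\epsilon_N^{-n})$ points. Lemma 2.1 and (C3) give

$$
\sup_{x\in\mathcal X'}\Delta_N(x,\tau_N)\le C\eta+o_p(1). \tag{3.5}
$$

Next let

$$
G_N(x,\xi)=\|\nabla_x\hat f(x,\xi,\epsilon_N)-\nabla_x\hat f(x,\xi,\tau_N)\| .
$$

Then $G_N(x,\cdot)\in C\mathcal B(\delta_N)$ for $x\in\mathcal X'$. For each $\xi$, both gradients tend to $\nabla_xf(x,\xi)$ at almost every $x$. Therefore

$$
a_N:=\int_{\mathcal X'}PG_N(x,\cdot)\,dx\to0 .
$$

Consider the grid cubes of side $\eta\epsilon_N$ that meet $\mathcal X$. For large $N$ they lie in $\mathcal X'$. In the $j$-th cube choose a point $x^j$ at which $p_j:=PG_N(x^j,\cdot)$ is at most the mean of $PG_N$ over the cube. Then

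$$
\sum_jp_j\le a_N(\eta\epsilon_N)^{-n}=o(\epsilon_N^{-n}). \tag{3.6}
$$

By (3.6), only $o(\epsilon_N^{-n})$ indices have $p_j>\eta$. By (C3), the maximum of $\Delta_N(x^j,\epsilon_N)$ over these indices is $o_p(1)$.

Arrange the remaining indices into groups $J$, closing a group as soon as $\sum_{j\in J}p_j$ exceeds $\eta$. Each group has sum at most $2\eta$, and by (3.6) there are $o(\epsilon_N^{-n})$ groups. The function

$$
\varphi_J=\max_{j\in J}G_N(x^j,\cdot)
$$

belongs to $C\mathcal B(\delta_N)$ and satisfies $P\varphi_J\le2\eta$. Thus (C3) gives $\max_JP_N\varphi_J\le2\eta+o_p(1)$. Together with (3.5), this shows that, uniformly in $J$ and $j\in J$,

$$
\Delta_N(x^j,\epsilon_N)\le\Delta_N(x^j,\tau_N)+P_N\varphi_J+P\varphi_J\le C\eta+o_p(1).
$$

Every $x\in\mathcal X$ lies within $\sqrt n\,\eta\epsilon_N$ of some $x^j$. Lemma 2.1 now gives $\sup_{\mathcal X}\Delta_N(\cdot,\epsilon_N)\le C\eta+o_p(1)$. Since $\eta$ is arbitrary, (c) follows. ∎

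## 4 Convergence Analysis for Quasi-Monte Carlo Sampling

Fix integer bases $b_1,\dots,b_w\ge2$. A *shape* is a vector $\ell$ of nonnegative integers. It divides $[0,1)^w$ into $M=\prod_jb_j^{\ell_j}$ *boxes*

$$
\prod_j\big[a_jb_j^{-\ell_j},(a_j+1)b_j^{-\ell_j}\big).
$$

For $0<s\le1$, the *shape of mesh $s$* is given by the least $\ell_j$ with $b_j^{-\ell_j}\le s$. It satisfies $s^{-1}\le b_j^{\ell_j}\le Cs^{-1}$.

**Definition 4.1** A scheme with points in $[0,1)^w$ is *balanced* if there is $K\ge1$ such that, almost surely, for every $N$ and every shape, the number of points in each box differs from $N/M$ by at most $K$.

We recall two examples from [11].

For *Halton points* the bases are pairwise coprime, and the $j$-th coordinate of $\xi^i$ is obtained by reflecting the base $b_j$ digits of $i-1$ about the radix point. By the Chinese remainder theorem, the boxes of a shape can be labelled by the residues modulo $M$ so that $\xi^i$ lies in box $i-1$. Thus $K=1$.

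A *$(t,m,w)$-net* in base $b$ has $N=b^m$ points, with exactly $b^t$ in each box of volume $b^{t-m}$. We keep $b$ and $t$ fixed as $m\to\infty$, as for Sobol' and Faure points. Thus $K=b^t$.

**Lemma 4.1** *A balanced scheme satisfies (C1). It satisfies (C2) if $\liminf N\delta_N^w>0$, and (C3) if $N\delta_N^w\to\infty$.*

**Proof.** Let $\varphi\in\mathcal B(\delta)$. Replacing $\varphi$ by its mean on each box of the shape of mesh $s$ changes it by at most $Cs/\delta$. Each box $Q$ satisfies $|P_N(Q)-P(Q)|\le(KM/N)P(Q)$. Hence

$$
|P_N\varphi-P\varphi|\le \frac{Cs}{\delta}+\frac{C\,P|\varphi|}{Ns^w}. \tag{4.1}
$$

For (C1), fix $\delta$, take $s=N^{-1/(w+1)}$, and use the density of Lipschitz functions. For (C2), take $s=\kappa\delta_N$, let $N\to\infty$, and then let $\kappa\to0$. For (C3), take $s=s_N$ with $s_N/\delta_N\to0$ and $Ns_N^w\to\infty$. ∎

### 4.1 Deterministic points

**Theorem 4.1** *A deterministic balanced scheme is weakly consistent if and only if $\liminf N\epsilon_N^{w/r}>0$. It is consistent if and only if $N\epsilon_N^{w/r}\to\infty$. Both conditions are necessary for every deterministic scheme, balanced or not.*

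**Proof.** Sufficiency follows from Lemma 4.1 and Theorems 3.1 and 3.2. For necessity, let $0<\kappa\le1$ and

$$
\varphi_N(\xi)=\max\Big(0,\ \kappa-\delta_N^{-1}\min_i\|\xi-\xi^i\|\Big)\in\mathcal B(\delta_N).
$$

Then $P_N\varphi_N=\kappa$ and $P\varphi_N\le\kappa N(2\kappa\delta_N)^w$. If $N\delta_N^w\to0$ along a subsequence, (C2) fails. If $N\delta_N^w$ is bounded along a subsequence, a small fixed $\kappa$ gives $P\varphi_N\le\kappa/2$ there, and (C3) fails. ∎

### 4.2 Randomized points

We consider three randomizations. Each acts independently on the $w$ coordinates.

- *Random start* of the Halton sequence [20]. In coordinate $j$, a uniformly distributed $b_j$-adic integer, the same for all points, is added to the index before its digits are reflected.
- *Linear scrambling* [9] of a digital $(t,m,w)$-net in a prime base $b$. In a digital net, the digits of the points are linear functions of an index in $\mathbb F_b^m$. The digit vector $a$ of coordinate $j$ is replaced by $L_ja+e_j$, with $L_j$ infinite and lower triangular. The diagonal entries of $L_j$ are uniform on $\mathbb F_b\setminus\{0\}$. Its entries below the diagonal and the entries of $e_j$ are uniform on $\mathbb F_b$. All entries are independent.
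- *Nested scrambling* [12] of a deterministic balanced scheme. In coordinate $j$, each digit is transformed by a uniform random permutation of $\{0,\dots,b_j-1\}$. An independent permutation is used for each string of preceding digits.

In each case every point is uniform on $\Xi$. Each scheme is balanced, because the randomization permutes the boxes of every shape. Markov's inequality gives (C2), and Lemma 4.1 gives (C1). Theorem 3.1 therefore implies the following.

**Corollary 4.1** *The three randomized schemes are weakly consistent for every sequence $\epsilon_N\to0$.*

To study (C3), we turn step functions into Lipschitz test functions. For a shape $\ell$, put

$$
\theta(\xi)=\prod_j\sin^2(\pi b_j^{\ell_j}\xi_j).
$$

**Lemma 4.2** *Assume (C3). Along a subsequence, take shapes with $\max_jb_j^{\ell_j}\le C/\delta_N$. Let $\mathcal H_N$ be a family of $o(\epsilon_N^{-n})$ complex functions of modulus at most one, constant on the boxes. Then*

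$$
P_N\theta=2^{-w}+o_p(1),\qquad\max_{\chi\in\mathcal H_N}|P_N(\theta\chi)-2^{-w}P\chi|=o_p(1).
$$

**Proof.** The function $\theta$ vanishes on the boundary of each box and has mean $2^{-w}$ over it. Hence $P(\theta\chi)=2^{-w}P\chi$, and the functions $\theta$, $\operatorname{Re}(\theta\chi)$ and $\operatorname{Im}(\theta\chi)$ belong to $C\mathcal B(\delta_N)$. Apply (C3). ∎

**Theorem 4.2** *The random-start Halton scheme is consistent if and only if $N\epsilon_N^{w/r}\to\infty$.*

**Proof.** Lemma 4.1 gives sufficiency. Suppose that (C3) holds and that $N\delta_N^w$ is bounded along a subsequence. The shape of mesh $(4N)^{-1/w}$ is then allowed in Lemma 4.2, and $M\ge4N$.

Let $\chi=\exp(2\pi\mathrm ia/M)$ on the box with label $a$, so that $P\chi=0$. The sample occupies $N$ consecutive labels modulo $M$. The values $\chi(\xi^i)$ therefore lie in an arc of length at most $\pi/2$, and

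$$
|P_N(\theta\chi)|\ge\cos(\pi/4)\,P_N\theta .
$$

This contradicts Lemma 4.2. ∎

For linear scrambling we use Owen's variance bound [12]: under nested scrambling of a $(t,m,w)$-net in base $b$,

$$
\operatorname{Var}(P_N\varphi)\le b^t\Big(\frac{b+1}{b-1}\Big)^w\frac{P\varphi^2}{N},\qquad\varphi\in L^2(P). \tag{4.2}
$$

Linear scrambling gives each pair of points the same joint law as nested scrambling [9]. Indeed, suppose that two digit vectors first differ at position $k$. Under either scrambling, the first image is uniform and independent of the digitwise difference of the images. That difference is zero before position $k$, uniform and nonzero at $k$, and has independent uniform digits afterwards. The two variances therefore coincide, and (4.2) holds for linear scrambling.

The necessity part below uses the rare large errors of linear scrambling, which Pan and Owen [14] studied for a single integral.

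**Theorem 4.3** *Consider linearly scrambled digital nets.*

(i) *If $n\le w/r$, the scheme is consistent if and only if $\liminf N\epsilon_N^n>0$.*

(ii) *If $n>w/r$, the scheme is consistent if and only if $N\epsilon_N^{w/r}\to\infty$.*

**Proof.** If $\liminf N\epsilon_N^n>0$, the families in (C3) have $o(N)$ members. Then (4.2), Chebyshev's inequality and a union bound give (C3). If $N\epsilon_N^{w/r}\to\infty$, Lemma 4.1 applies.

If the stated condition fails, then in both cases there is a subsequence along which $N=o(\epsilon_N^{-n})$ and $N\delta_N^w$ is bounded. Suppose that (C3) holds. Take the shape with all components equal to $l=\lceil(m+1)/w\rceil$. It is allowed in Lemma 4.2, because $b^l\le CN^{1/w}$.

Identify the boxes with $V=\mathbb F_b^{wl}$ through their digits. For every outcome of the scrambling, the occupied boxes form an affine subspace of dimension at most $m$. At least $b^{wl-m}-1$ nontrivial additive characters of $V$ are constant on this subspace. Since $wl\ge m+1$, they make up a proportion of at least $1/(2N)$ of all nontrivial characters.

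Draw $N$ nontrivial characters uniformly, independently of each other and of the sample. With probability at least

$$
1-\big(1-1/(2N)\big)^N\ge1-e^{-1/2},
$$

one of them is constant on the sample. By Fubini's theorem, some deterministic family $\mathcal H_N$ of at most $N$ nontrivial characters has the same property.

A nontrivial character $\chi$ that is constant on the sample satisfies $P\chi=0$ and $|P_N(\theta\chi)|=P_N\theta$. Since $|\mathcal H_N|=o(\epsilon_N^{-n})$, this contradicts Lemma 4.2. ∎

The necessity argument does not use the distribution of $L_j$ and $e_j$. No randomization that keeps the affine structure of a digital net can do better.

**Theorem 4.4** *Nested scrambling of a deterministic balanced scheme is consistent if and only if*

$$
\log(1/\epsilon_N)=o(N^{1/w}).
$$

**Proof.** (I) *Sufficiency.* Fix $\kappa\in(0,1)$. For large $N$, choose the shape with

$$
\kappa N^{1/w}/b_j<b_j^{\ell_j}\le\kappa N^{1/w}.
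$$

Condition on the permutations that act on the first $\ell_j$ digits of coordinate $j$, for all $j$. The box of each point is then determined, and the point is uniform in it. For $|\varphi|\le1$, the conditional mean of $P_N\varphi$ thus differs from $P\varphi$ by at most $KM/N\le K\kappa^w$.

The remaining permutations form independent groups, one for each coordinate $j$ and each string of $\ell_j$ leading digits. Such a group affects at most $Nb_j^{-\ell_j}+K$ points. Changing it changes $P_N\varphi$ by at most $2(1+K)b_j^{-\ell_j}$. The sum of the squares of these bounds is

$$
\Sigma=4(1+K)^2\sum_jb_j^{-\ell_j}\le \frac{C}{\kappa N^{1/w}} .
$$

By the bounded differences inequality [10], a deviation of more than $\gamma$ from the conditional mean has probability at most $2\exp(-2\gamma^2/\Sigma)$. Hence

$$
\operatorname{Prob}\{|P_N\varphi-P\varphi|>K\kappa^w+\gamma\}\le2\exp(-\kappa\gamma^2N^{1/w}/C).
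$$

The families in (C3) have at most $\exp(o(N^{1/w}))$ members. Since $\kappa$ and $\gamma$ are arbitrary, a union bound proves (C3).

(II) *Necessity.* Suppose that (C3) holds and that $\log(1/\epsilon_N)\ge cN^{1/w}$ along a subsequence, with $c>0$. The shape $\ell$ of mesh $(2N)^{-1/w}$ is allowed in Lemma 4.2, and $M\ge2N$.

Fix an integer $k$, and let $Q=\prod_j[0,b_j^{-k})$ and $\nu=P(Q)$. Take $N$ so large that all $\ell_j\ge k$. The scrambling maps $Q$ to a box $Q'$ of the same shape, which contains at most $N\nu+K$ scrambled points. Let $\chi$ be the indicator of the union of the empty boxes of shape $\ell$ inside $Q'$. Then

$$
P_N(\theta\chi)=0,\qquad P\chi\ge\nu-\frac{N\nu+K}{M}\ge\frac\nu2-\frac K{2N}. \tag{4.3}
$$

The function $\chi$ is determined by the permutations that act on the first $\ell_j$ digits of points of $Q$. In coordinate $j$ there are at most $k+b_j^{\ell_j-k}$ of them. The deterministic family $\mathcal H_N$ of all possible functions $\chi$ therefore satisfies

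$$
|\mathcal H_N|\le\prod_j(b_j!)^{k+b_j^{\ell_j-k}}\le\exp\big(Ck+C2^{-k}N^{1/w}\big),
$$

with $C$ independent of $k$. Choose $k$ with $C2^{-k}<c$. Then $|\mathcal H_N|=o(\epsilon_N^{-n})$, and (4.3) contradicts Lemma 4.2. ∎

## 5 Applications to Halton Points with $\epsilon_N=1/N$

Substituting the parameter used in [7] into Theorems 4.1–4.4 gives the following.

**Corollary 5.1** *Let $\epsilon_N=1/N$.*

(i) *Halton points are weakly consistent if and only if $w\le r$.*

(ii) *Halton points, with or without random start, are consistent if and only if $w<r$.*

(iii) *Linearly scrambled digital nets are consistent if and only if $n=1$ or $w<r$.*

(iv) *Halton points with nested scrambling are consistent for all $n,w,r$.*

We next examine two possible remedies for the failure at $r=1$, $w\ge2$. The first is to assume bounded mixed derivatives, as is usual in QMC integration. For Halton points, the Koksma–Hlawka inequality then gives a uniform error $O((\log N)^w/N)$ in the objective [11]. This is not enough.

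**Theorem 5.1** *Consider a deterministic balanced scheme with $w\ge2$ and $\liminf N\epsilon_N<\infty$. There is a Lipschitz integrand $f$ such that, for $\mathcal X=[0,1]^n$ and no functional constraints:*

(i) *the derivatives $\partial_\xi^\alpha f$, $0\ne\alpha\in\{0,1\}^w$, are continuous in $\xi$ and uniformly bounded;*

(ii) *$F(x)=x_1$, and $f(\cdot,\xi)$ is $C^1$ for almost every $\xi$;*

(iii) *along a subsequence, local minimizers of (1.2) converge to a point outside $\mathcal W$.*

**Proof.** We construct a function that equals one on the sample, is small in $L^2$, and has mixed derivatives of order $N$.

Fix $k$ with $b_1^k\ge4K$. For each integer $l\ge k$ with $b_1^l\le N$, let $l'$ be the least integer with $b_1^lb_2^{l'}\ge4N$. Then $b_1^lb_2^{l'}<4b_2N$. Consider the boxes of shape $(l,l',0,\dots,0)$, and call those of shape $(l-k,l',0,\dots,0)$ their *parents*. A parent consists of $b_1^k$ boxes and contains at most $b_1^k/4+K\le b_1^k/2$ points. At least half of its boxes are therefore empty.

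Let $\chi_l$ vanish on the occupied boxes. On the empty boxes of each parent, let it take the constant value that makes its mean over the parent equal to one. Then $0\le\chi_l\le2$. Put

$$
s_l(\xi_2)=2\sin^2(\pi b_2^{l'}\xi_2),\qquad u_l(\xi)=2\sin^2(\pi b_1^l\xi_1)\,s_l(\xi_2)\,\chi_l(\xi).
$$

The function $u_l$ depends only on $(\xi_1,\xi_2)$, takes values in $[0,8]$, and vanishes on the sample. Its derivatives $\partial_1u_l$, $\partial_2u_l$ and $\partial_1\partial_2u_l$ are continuous and bounded by $CN$. Moreover, $|\partial_1u_l|\le Cb_1^l$.

For fixed $\xi_2$, the mean of $u_l$ over the $\xi_1$-side of a parent is $s_l(\xi_2)$. In particular, $Pu_l=1$. If $j<l$, then $u_j$ varies by at most $Cb_1^{j-l}$ along such a side. Hence

$$
P(u_lu_j)=P(s_lu_j)+O(b_1^{j-l})=\int_0^1s_ls_j\,d\xi_2+O(b_1^{j-l}).
$$

The last integral equals one unless $l'=j'$, and $l'=j'$ requires $b_1^{l-j}<b_2$. Thus, for all $j$ and $l$,

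$$
|P[(u_l-1)(u_j-1)]|\le Cb_1^{-|l-j|}. \tag{5.1}
$$

Let $\varphi_N$ be the average of $1-u_l$ over the permitted values of $l$, whose number is of order $\log N$. Then $P_N\varphi_N=1$, $P\varphi_N=0$ and $|\varphi_N|\le7$. By (5.1), $P\varphi_N^2\le C/\log N$.

Apply Lemma 3.1 with $\mathcal G_N=\{\varphi_N/7\}$ and $\gamma=1/8$, along a subsequence on which $N\epsilon_N$ is bounded. Its four conclusions give the theorem. ∎

The second possible remedy is to use a smoothing other than convolution. This also fails, as long as the smoothing error is uniformly $O(\epsilon)$.

**Proposition 5.1** *Let $n=1$, $\mathcal X=[0,1]$, $w\ge2$ and $\epsilon_N=1/N$, with no functional constraints. Let $\xi^1,\xi^2,\dots$ be any deterministic sequence in $\Xi$. There is a Lipschitz integrand with $\mathcal W=\{0\}$ and the following property. For every smoothing $\hat f$ that is $C^1$ in $x$ and satisfies $\sup_{\mathcal X\times\Xi}|\hat f(\cdot,\cdot,\epsilon)-f|=O(\epsilon)$, problem (1.2) has a local minimizer $x_N$ for all large $N$, with $x_N\to1/2$.*

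**Proof.** Put $\tau_k=2^{-2k/3}$ and

$$
\varphi_k(\xi)=\max\Big(0,\ 1-\tau_k^{-1}\min_{i\le2^k}\|\xi-\xi^i\|\Big).
$$

Then $P\varphi_k\le2^k(2\tau_k)^w\le2^w2^{-k/3}$. Since $\sum\tau_k<\infty$, for large $k_0$ there are disjoint intervals $I_k=[z_k-2\tau_k,z_k+2\tau_k]\subset(0,1)$, $k\ge k_0$, with $z_k\to1/2$. Define

$$
f(x,\xi)=x-4\sum_{k\ge k_0}\tau_k\,\beta\Big(\frac{x-z_k}{\tau_k}\Big)\big(\varphi_k(\xi)-P\varphi_k\big).
$$

As in Lemma 3.1, $f$ is Lipschitz, $F(x)=x$, and $f(\cdot,\xi)$ is $C^1$ for almost every $\xi$. Hence $\mathcal W=\{0\}$.

Let $2^{k-1}<N\le2^k$ with $k$ large. Since $P_N\varphi_k=1$, the unsmoothed sample objective is at most $z_k-3\tau_k$ at $z_k$. At both endpoints of $I_k$ it is at least $z_k-2\tau_k$. The smoothing changes it by $O(1/N)=o(\tau_k)$, so the smoothed objective has a local minimizer in the interior of $I_k$. ∎

## 6 Conclusions

With independent samples, the weak KKT theorem of [7] places no restriction on the rate of $\epsilon_N\to0$. With deterministic points a restriction is unavoidable. For convolution smoothing and admissible problems, Halton points guarantee weak KKT limits exactly when $\epsilon_N^{1/r}$ is at least of the order of the point spacing $N^{-1/w}$. They guarantee KKT limits exactly when it is of larger order.

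All three randomizations restore weak KKT limits in probability. Among them, only nested scrambling gives KKT limits with $\epsilon_N=1/N$ in all dimensions. The negative results are worst-case statements over the admissible class, and they do not affect the smooth numerical example of [7].
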